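# Reliability of Gaussian Arbitrarily-Varying Channels with Weak Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer that can match the transmitter's received power drives the deterministic-code capacity of the Gaussian arbitrarily-varying channel to zero. Fast fading of arbitrarily small variance, known only to the receiver, restores the capacity in full. We ask how reliable the restored communication can be. For i.i.d. sub-Gaussian gains and average probability of error, we give a single-letter expression that equals the reliability function whenever the rate is bounded away from zero and the expression is below a positive threshold. It combines a sphere-packing exponent with a *forging exponent*. The latter is the cutoff rate against a jammer that sees the channel input, although our jammer does not. When the fading is weak enough and the jammer can match the mean signal, this determines the reliability function at all rates above any prescribed positive rate. As the fading variance tends to zero, the exponent at each positive rate below the limiting capacity is asymptotically proportional to the variance, with an explicit constant that does not depend on the rate. Without fading, and just above the symmetrizability threshold, the reliability function is exactly constant on an interval of rates, and we find the constant in closed form.

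## I. Introduction

A jammer that knows the codebook can transmit a codeword of its own. The receiver must then tell the true codeword from the forgery. A shared secret key makes this possible, and so does a feature of the channel that the jammer cannot reproduce. This paper measures how well fading serves in place of a key.

Csiszár and Narayan [1] studied the Gaussian arbitrarily-varying channel (AVC) with transmitter power $P$, jammer power $\Lambda$ and noise variance $\sigma^2$. Its deterministic-code capacity is $\frac12\log(1+P/(\Lambda+\sigma^2))$ if $\Lambda<P$. Otherwise the channel is *symmetrizable* and the capacity is zero.

Hosseinigoki and Kosut [2] added i.i.d. gains $G$ on the legitimate path, obtaining the Gaussian arbitrarily-varying fading channel (GAVFC). When only the receiver knows the gains, they found the capacity to be $\frac12\mathbb E\log(1+G^2P/(\Lambda+\sigma^2))$ for every $\Lambda$ and every continuous fading law of positive, finite variance. Against a strong jammer, capacity therefore jumps from zero to its full value as soon as the variance is positive. It does not reflect how hard the forgery is to detect. Pereg and Steinberg [3] treat the related capacity problem with fixed fading coefficients.

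Error exponents for AVCs have mainly been studied for codes with shared randomness, by Ericson [4] and by Thomas and Hughes [5], [6]. Sarwate and Gastpar [7] relate the error decay to the size of the key. The deterministic codes of [8] have exponentially small error, but we know of no earlier work that identifies the exponent imposed by forgery. A separate literature studies *correlated jamming*, a mutual information game in which the jammer observes the channel input [9], [10].

In this paper we show that a correlated jamming game governs the reliability of the GAVFC, in which the jammer observes nothing. The link is a simple identity. Suppose that $\mathbf x$ is sent and the jammer imitates $\mathbf x'$ by sending $\mathbf s(\mathbf x')$. If the receiver compares its output with the sum of both candidates, it obtains

$$\mathbf G\circ(\mathbf x+\mathbf x')-\mathbf Y=\mathbf G\circ\mathbf x'-\mathbf s(\mathbf x')-\mathbf V. \tag{1}$$

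The true codeword has disappeared. What remains is the output of a channel whose input is the *forged* codeword and whose jammer knows that input. We use (1) in both the converse and the achievability proof. For sub-Gaussian gains known only to the receiver, we obtain:

- the exact reliability function at rates bounded away from zero, wherever our expression for it is sufficiently small;
- the first-order behavior of the reliability function in the fading variance, when the jammer can match the mean signal;
- an exactly flat reliability function over an interval of rates for the channel of [1] near its symmetrizability threshold.

Some of our techniques are standard. Pairwise decoding and codebook selection by concentration follow Csiszár and Narayan [8]. The converse uses the change of measure behind the sphere-packing bound [11] and a Plotkin-type average over pairs of codewords.

Sec. II gives the model, Sec. III the results, and Sec. IV the tools. Secs. V–VII prove the three theorems. The auxiliary lemmas are proved in the Appendix.

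*Notation:* Bold letters are vectors of length $n$, and $\circ$ is the entrywise product. Logarithms are natural, $C(x)=\frac12\log(1+x)$, $|x|^+=\max\{x,0\}$ and $[N]=\{1,\dots,N\}$. Relative entropy is $D(\cdot\|\cdot)$. Spaces of probability laws carry the weak topology.

## II. Problem Statement

Fix $P,\Lambda,\sigma^2>0$. The channel output is

$$\mathbf Y=\mathbf G\circ\mathbf x+\mathbf s+\mathbf V .$$

The pairs $(G_i,V_i)$ are i.i.d. with the *nominal* law $\omega=p_G\times\mathcal N(0,\sigma^2)$. We assume throughout that $G$ is sub-Gaussian, meaning that $\mathbb E\exp(aG^2)<\infty$ for some $a>0$. This covers Rayleigh, Rician, Nakagami and constant gains.

An $(N,n)$ code consists of:

- codewords $\mathbf x(m)$, $m\in[N]$, with $\|\mathbf x(m)\|^2\le nP$;
- a decoding function $\Theta(\mathbf y,\mathbf g)\in[N]$.

The jammer knows the code but neither the message nor the gains. The probability of error is

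$$P_e=\sup_{\|\mathbf s\|^2\le n\Lambda}\ \frac1N\sum_{m=1}^N\mathbb P\{\Theta(\mathbf G\circ\mathbf x(m)+\mathbf s+\mathbf V,\mathbf G)\ne m\}.$$

This is the setting of the capacity $C_{\rm U,U}$ in [2]. Let $P_e^*(n,R)$ be the infimum of $P_e$ over codes with $N=\lceil\exp(nR)\rceil$. Let $\overline E(R)$ and $\underline E(R)$ be the upper and lower limits of $-\frac1n\log P_e^*(n,R)$. When they agree, their value is the *reliability function* $E(R)$.

## III. Main Results

For an input law $\pi$ with second moment at most $P$, let $\mathcal Q(\pi)$ be the set of joint laws $Q$ of $(X,S,G,V)$ with $X\sim\pi$ and $\mathbb ES^2\le\Lambda$. Under $Q$, the pair $(G,V)$ need not be nominal. With $Y=GX+S+V$, put

$$c(Q)=D(Q\|\pi\times Q_S\times\omega),\qquad d(Q)=D(Q\|Q_{XS}\times\omega),\qquad I(Q)=I(X;G,Y).$$

Thus $c(Q)=d(Q)+I(X;S)$. The sphere-packing and forging exponents are

$$E_{\rm sp}(R,\pi)=\inf_{Q\in\mathcal Q(\pi):\,I(Q)\le R}c(Q),\qquad E_{\rm f}(\pi)=\inf_{Q\in\mathcal Q(\pi)}\,[d(Q)+I(Q)].$$

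For a fixed kernel $Q_{S|X}$, the infimum of $d+I$ is the constant-composition cutoff rate of the resulting channel from $X$ to $(G,Y)$. So $E_{\rm f}(\pi)$ is the least cutoff rate that a correlated jammer can impose.

Let $\mathcal P$ be the set of finitely supported input laws with second moment strictly less than $P$. Define

$$F(R)=\sup_{\pi\in\mathcal P}\ \min\{E_{\rm sp}(R,\pi),\,E_{\rm f}(\pi)\}. \tag{2}$$

**Theorem 1.** *Let $R>0$.*

*(a) If $F(R)<R$, then $\overline E(R)\le F(R)$.*

*(b) If $0<\beta\le R$ and $F(R+\beta)>\beta$, then $\underline E(R)\ge\beta$.*

*(c) For all $R_0>0$ and $B<\infty$, there is $\beta_0>0$, depending only on $(R_0,B,P,\Lambda,\sigma^2)$, such that*

$$E(R)=F(R)\qquad\text{whenever }\ \mathbb EG^2\le B,\quad R\ge R_0,\quad F(R)<\beta_0 .$$

The threshold $\beta_0$ is uniform over fading laws. Weak fading makes $F$ small at all rates at once, which leads to the next result.

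**Theorem 2.** *Let $G=\mu+\sqrt v\,\xi$, where $\mu\neq0$ and $\xi$ is a fixed sub-Gaussian variable with mean $0$ and variance $1$. Assume $\Lambda\ge\mu^2P$.*

*(a) For every $R_0>0$ there is $v_0>0$ such that $E(R)=F(R)$ for all $R\ge R_0$ and $0<v<v_0$.*

*(b) For every $0<R<C\big(\mu^2P/(\Lambda+\sigma^2)\big)$,*

$$\lim_{v\downarrow0}\frac{E(R)}{v}=\frac{P}{4(\sigma^2+\Lambda-\mu^2P)} . \tag{3}$$

The denominator in (3) describes the attack. The jammer spends power $\mu^2P$ on a codeword scaled by the mean gain. It spends the rest on noise, which hides the fact that this codeword does not fluctuate. To first order in $v$, lowering the rate gains nothing. With a secret codebook, by contrast, the exponent stays bounded away from zero as $v\to0$ (see the remark in Sec. VI).

Without fading, the dependence on the rate disappears exactly. Recall the cutoff rate of the ordinary Gaussian channel at signal-to-noise ratio $A$ [12, Sec. 7.4]:

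$$R_{\rm cut}(A)=\frac12\left[1+\frac A2-\sqrt{1+\frac{A^2}4}+\log\frac{1+\sqrt{1+A^2/4}}2\right].$$

**Theorem 3.** *Fix $0<R_0<R_1<C(\Lambda/(\Lambda+\sigma^2))$. There is $\delta_0>0$ such that, if $G\equiv\mu$ and $0<\mu\sqrt P-\sqrt\Lambda<\delta_0$, then*

$$E(R)=R_{\rm cut}\!\left(\frac{(\mu\sqrt P-\sqrt\Lambda)^2}{\sigma^2}\right)\qquad\text{for all }R\in[R_0,R_1].$$

The constants $\beta_0,v_0,\delta_0$ come from compactness and are not explicit. Parts (a) and (b) of Theorem 1 involve no such constants.

The proofs are arranged as follows:

1. Sec. V-A proves Theorem 1(a).
2. Sec. V-B reduces achievability to a separation condition.
3. Sec. V-C verifies that condition, giving Theorem 1(b) and (c).
4. Secs. VI and VII evaluate (2) to prove Theorems 2 and 3.

## IV. Auxiliary Results and Tools

Relative entropy is jointly convex and jointly lower semicontinuous. It also satisfies the Donsker–Varadhan formula

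$$D(T\|T_0)=\sup_f\Big[\int f\,dT-\log\int e^f\,dT_0\Big],$$

where $f$ ranges over bounded continuous functions [13]. We use these facts freely, together with four lemmas.

**Lemma 4.**

*(i) The functions $c,d,I$ are convex on $\mathcal Q(\pi)$. Some $Q^0\in\mathcal Q(\pi)$ has $S=0$, $I(Q^0)=0$ and $c(Q^0)=d(Q^0)\le K_0:=P\,\mathbb EG^2/(2\sigma^2)$.*

*(ii) $\mathbb E_Q[G^2+V^2]\le K_1(1+d(Q))$, where $K_1$ depends only on $\omega$.*

*(iii) Take a sequence of fading laws with bounded second moments, and laws $Q_k\in\mathcal Q(\pi_k)$ with $d(Q_k)$ bounded. Along a subsequence, the fading laws, $\pi_k$ and $Q_k$ converge. The limits satisfy $Q\in\mathcal Q(\pi)$, and each of $c(Q),d(Q),I(Q)$ is at most the corresponding lower limit.*

*(iv) Let $\pi_j\in\mathcal P$ converge to $\mathcal N(0,P)$, and let $R<C(\mu^2P/(\Lambda+\sigma^2))$. There is $\kappa>0$ such that $E_{\rm sp}(R,\pi_j)\ge\kappa$ whenever $j\ge1/\kappa$ and $\mathbb E(G-\mu)^2\le\kappa$.*

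**Lemma 5.** *Let $T$ be the law of a pair of random vectors $(U,W)$, and let $r<D(T\|\nu\times T_W)$. Then $T$ has an open neighborhood with the following property. For $\mathbf U$ i.i.d. with law $\nu$ and any fixed $\mathbf w$, the empirical law of $(\mathbf U,\mathbf w)$ lies in the neighborhood with probability at most $\exp(-nr)$.*

**Lemma 6.** *If $q$ is a positive probability density on $\mathbb R$ and $\ell\ne0$, then $w\mapsto q(w+\ell)/q(w)$ does not have period $\ell$.*

**Lemma 7.** *For each $n$, let $\nu$ be a law on $\{\|\mathbf x\|^2\le nP\}$. Let $\mathcal U$ be a measurable set that never contains both $(\mathbf x,\mathbf x',\mathbf g,\mathbf y)$ and $(\mathbf x',\mathbf x,\mathbf g,\mathbf y)$. Put*

$$a(\mathbf x,\mathbf g,\mathbf y)=\nu\{\mathbf x':(\mathbf x,\mathbf x',\mathbf g,\mathbf y)\notin\mathcal U\}.$$

*Let $\mathbf X\sim\nu$ and $\mathbf Y=\mathbf G\circ\mathbf X+\mathbf s+\mathbf V$. Suppose that, for all $\|\mathbf s\|^2\le n\Lambda$ and all $\mathbf x'$ in the support of $\nu$,*

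$$\mathbb E\min\{1,Na(\mathbf X,\mathbf G,\mathbf Y)\}\le\epsilon_n,\qquad \mathbb P\{(\mathbf X,\mathbf x',\mathbf G,\mathbf Y)\notin\mathcal U\}\le\epsilon_n, \tag{4}$$

*where $\log(1/\epsilon_n)=O(n)$. Let the decoder output the message $m$, if there is one, with $(\mathbf x(m),\mathbf x(m'),\mathbf g,\mathbf y)\in\mathcal U$ for all $m'\ne m$. Then, for large $n$, some codebook of size $N$ has $P_e=O(n^3)(\epsilon_n+1/N)$.*

## V. Reliability Proof with General Gains

### A. Converse Proof

Assume $F(R)<R$. Choose, in this order:

- $\gamma>0$ with $F(R)+\gamma<R$;
- $\theta\in(0,1)$ with $\theta K_0\le\gamma$;
- $\eta$ with $0<\eta<\min\{1,\theta R/4\}$.

Consider a sequence of codes whose exponent tends to $\overline E(R)$. We pass to subsequences as needed.

*Reduction to one type:* Quantize each codeword entry $x$ to $\operatorname{sign}(x)\,\eta\,\big|\lfloor|x|/\eta\rfloor-1\big|^+$. The error is at most $2\eta$. A nonzero quantized value is smaller than $x$ in magnitude by at least $\eta$.

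Split the quantized word as $\mathbf x^0+\hat{\mathbf x}$, where $\mathbf x^0$ holds the entries of magnitude above $L$. The integer vector $\mathbf x^0/\eta$ has $\ell^1$ norm at most $k=\lfloor nP/(L\eta)\rfloor$. It therefore takes at most $2^k\binom{n+k}k$ values, which is at most $\exp(n\eta)$ for a large fixed $L$. The vector $\hat{\mathbf x}$ has a fixed finite alphabet, and $\|\hat{\mathbf x}\|^2\le nP/(1+\eta/L)^2$.

Keep a largest set of messages that share both $\mathbf x^0$ and the type of $\hat{\mathbf x}$. Along a subsequence, this type converges to some $\pi\in\mathcal P$. Letters outside the support of $\pi$ occupy $o(n)$ positions. At the cost of a factor $\exp(o(n))$, we may assume that these letters and positions are also shared. We replace them by a fixed letter of the support and absorb the difference into $\mathbf x^0$.

We obtain a set $\mathcal M'$ of $N'\ge N\exp(-2n\eta)$ messages with

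$$\mathbf x(m)=\mathbf x^0+\hat{\mathbf x}(m)+\mathbf r(m),\qquad\|\mathbf r(m)\|_\infty\le2\eta .$$

The words $\hat{\mathbf x}(m)$ have a common type, which lives on the support of $\pi$ and tends to $\pi$.

*Choice of test law:* One of $E_{\rm sp}(R,\pi)$ and $E_{\rm f}(\pi)$ is at most $F(R)$. Take a law within $\gamma$ of that infimum. In either case its mutual information is at most $R$. Mix it with $Q^0$, giving $Q^0$ weight $\theta$. By Lemma 4(i), the mixture $Q$ has $\mathbb ES^2<\Lambda$ and $I:=I(Q)\le(1-\theta)R$, and it falls under one of two cases.

- *Case (a):* $c(Q)\le F(R)+2\gamma$. Put $b=c(Q)$ and $J_m=Q_S^n$.
- *Case (b):* $d(Q)+I\le F(R)+2\gamma$. Put $b=d(Q)$ and $J_m=\prod_iQ_{S|X=\hat x_i(m)}$.

*Change of measure:* Let $\mathbf S\sim J_m$ be independent of the nominal $(\mathbf G,\mathbf V)$. Define the sub-probability measure

$$W_m(\mathcal B)=\mathbb P\big\{\big(\mathbf G,\ \mathbf G\circ(\mathbf x(m)-\mathbf x^0)+\mathbf S+\mathbf V\big)\in\mathcal B,\ \|\mathbf S\|^2\le n\Lambda\big\}.$$

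With $\tilde{\mathbf V}=\mathbf V+\mathbf G\circ\mathbf r(m)$, the second coordinate is $\tilde{\mathbf Y}=\mathbf G\circ\hat{\mathbf x}(m)+\mathbf S+\tilde{\mathbf V}$.

Let $Q_m$ be the law under which the triples $(S_i,G_i,\tilde V_i)$ are independent with laws $Q(\cdot|X=\hat x_i(m))$. The log-likelihood ratio of $Q_m$ to the actual law has two parts. The first is a sum of independent integrable terms with total mean $nb+o(n)$. The second is

$$\frac{\|\tilde{\mathbf V}-\mathbf G\circ\mathbf r(m)\|^2-\|\tilde{\mathbf V}\|^2}{2\sigma^2}\le\frac{3\eta}{\sigma^2}\big(\|\mathbf G\|^2+\|\tilde{\mathbf V}\|^2\big).$$

Put $\rho=Q_{GY}^n$. By Lemma 4(ii) and the law of large numbers, there is a constant $K$, independent of $\eta$, for which the following event $\mathcal T_m$ has $Q_m$-probability tending to one, uniformly in $m$:

- $\|\mathbf S\|^2\le n\Lambda$;
- the log-likelihood ratio is at most $n(b+K\eta)$;
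- the log-density of $(\mathbf G,\tilde{\mathbf Y})$ under $Q_m$, relative to $\rho$, is within $n\eta$ of $nI$.

Let $\mathcal B_m=\{(\mathbf g,\tilde{\mathbf y}):Q_m(\mathcal T_m|\mathbf g,\tilde{\mathbf y})\ge\frac12\}$. Its $Q_m$-probability tends to one, and the last property holds on it. Hence, for large $n$,

$$\rho(\mathcal B_m)\ge\tfrac12\exp\{-n(I+\eta)\},\qquad W_m(\mathcal B)\ge\alpha\rho(\mathcal B)\quad\text{for all }\mathcal B\subset\mathcal B_m, \tag{5}$$

where $\alpha=\frac12\exp\{n(I-b-(K+1)\eta)\}$. By the choice of $\eta$,

$$\Sigma:=\sum_{m\in\mathcal M'}\rho(\mathcal B_m)\ge\tfrac12N'\exp\{-n(I+\eta)\}\ge2 .$$

In both attacks below, the jammer sends zero if its draw violates the power constraint. Since $P_e$ is a supremum over $\mathbf s$, it is at least the error probability of any randomized attack.

*Case (a):* The jammer sends $\mathbf S\sim Q_S^n$. The decoding regions remain disjoint after translation by $\mathbf g\circ\mathbf x^0$, so their total $\rho$-measure is at most one. By (5),

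$$P_e\ge\frac{\alpha(\Sigma-1)}N\ge\tfrac18\exp\{-n(c(Q)+(K+4)\eta)\}.$$

*Case (b):* The jammer picks $m'$ uniformly from $\mathcal M'$, draws $\mathbf S\sim J_{m'}$, and sends $-\mathbf S$. If the message is $m$, then

$$\mathbf Z:=\mathbf G\circ(\mathbf x(m)+\mathbf x(m')-\mathbf x^0)-\mathbf Y=\mathbf G\circ(\mathbf x(m')-\mathbf x^0)+\mathbf S-\mathbf V .$$

Since $\mathbf V$ is symmetric, the law of $(\mathbf G,\mathbf Z)$ restricted to admissible draws is $W_{m'}$.

The map from $(\mathbf g,\mathbf z)$ to the decoder's input is unchanged when $m$ and $m'$ are exchanged. For $m\ne m'$, each $(\mathbf g,\mathbf z)$ therefore causes an error for at least one of the ordered pairs $(m,m')$ and $(m',m)$. By (5), their two error probabilities sum to at least $\alpha\rho(\mathcal B_m\cap\mathcal B_{m'})$.

The Cauchy–Schwarz inequality gives $\int(\sum_m1_{\mathcal B_m})^2d\rho\ge\Sigma^2$. Thus

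$$P_e\ge\frac{\alpha}{2NN'}\sum_{m\ne m'}\rho(\mathcal B_m\cap\mathcal B_{m'})\ge\frac{\alpha(\Sigma^2-\Sigma)}{2NN'}\ge\tfrac1{32}\exp\{-n(d(Q)+I+(K+5)\eta)\}.$$

In both cases $\overline E(R)\le F(R)+2\gamma+(K+5)\eta$. Letting $\eta\to0$ and then $\gamma\to0$ proves Theorem 1(a). ∎

### B. Achievability Proof

Fix $\pi\in\mathcal P$ and $0<\beta\le R$. An *explanation* is a law $T$ of $(X,X',S,G,V)$ with $X\sim\pi$, $X'\sim\pi$ and $\mathbb ES^2\le\Lambda$. Here $X$ stands for the transmitted word, $X'$ for a competitor, and $Y=GX+S+V$. Let $Q$ be the marginal law of $(X,S,G,V)$, and define

$$c_{\rm f}(T)=D(T\|\pi\times T_{X'S}\times\omega),\qquad c_{\rm r}(T)=c(Q)+|I(X';X,S,G,V)-R|^+ .$$

The first cost applies to a competitor forged by the jammer, and the second to one that arises by chance. Both are lower semicontinuous, and both are at least $c(Q)$.

Let $\mathcal A$ be the set of laws of $(X,X',G,Y)$ induced by explanations with $\min\{c_{\rm f},c_{\rm r}\}\le\beta$. It is nonempty, and it is compact by Lemma 4(ii). Let $\mathcal A'$ be its image under the exchange of $X$ and $X'$. We call $(\pi,R,\beta)$ *separated* if $\mathcal A\cap\mathcal A'=\emptyset$. We show that separation implies $\underline E(R)\ge\beta$.

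*Codebook generation:* Let $\nu$ be uniform on a type class whose type lives on the support $\mathcal X$ of $\pi$ and tends to $\pi$. For large $n$ its words meet the power constraint, and $\nu\le\exp(o(n))\pi^n$. The codebook is the one supplied by Lemma 7.

*Encoding:* Message $m$ is sent as $\mathbf x(m)$.

*Decoding:* Let $\mathcal O$ be the set of laws strictly closer to $\mathcal A$ than to $\mathcal A'$ in the Prokhorov metric. It is open, contains $\mathcal A$, and is disjoint from its image under the exchange. Let $\mathcal U$ consist of the quadruples whose empirical law lies in $\mathcal O$. We use the decoder of Lemma 7.

*Analysis of the probability of error:* Choose $K'$ so that

$$\mathbb P\{\|\mathbf G\|^2+\|\mathbf V\|^2>nK'\}\le\exp(-n\beta).$$

Let $\mathcal C$ be the set of laws on $\mathcal X^2\times\mathbb R^3$ with $\mathbb ES^2\le\Lambda$ and $\mathbb E[G^2+V^2]\le K'$ that induce a law outside $\mathcal O$. This set is compact.

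Every explanation $T\in\mathcal C$ has $c_{\rm f}(T)>\beta$ and $c_{\rm r}(T)>\beta$. For such a $T$, choose $r_1<c(Q)$ and $r_2<I(X';X,S,G,V)$ with $r_1+|r_2-R|^+>\beta$. Apply Lemma 5 three times:

- to $c_{\rm f}(T)$ with $r=\beta$, holding $(\mathbf x',\mathbf s)$ fixed;
- to $c(Q)$ with $r=r_1$, holding $\mathbf s$ fixed;
- to $I(X';X,S,G,V)$ with $r=r_2$, holding $(\mathbf x,\mathbf s,\mathbf g,\mathbf v)$ fixed.

Imposing all three conditions defines a neighborhood of $T$. Finitely many such neighborhoods, indexed by $j$, cover the explanations in $\mathcal C$. By compactness, for large $n$ they also cover every law in $\mathcal C$ whose two input marginals equal the codeword type.

A union bound and the first application give

$$\mathbb P\{(\mathbf X,\mathbf x',\mathbf G,\mathbf Y)\notin\mathcal U\}\le\exp\{-n\beta+o(n)\}.$$

The other two applications, with the subadditivity of $\min\{1,\cdot\}$, give

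$$\mathbb E\min\{1,Na(\mathbf X,\mathbf G,\mathbf Y)\}\le\exp(-n\beta)+\sum_j\exp\{-n(r_{1,j}+|r_{2,j}-R|^+)+o(n)\}.$$

Both bounds are uniform in $\mathbf s$ and $\mathbf x'$. So (4) holds with $\epsilon_n=\exp\{-n\beta+o(n)\}$. Since $\beta\le R$, Lemma 7 gives $\underline E(R)\ge\beta$.

### C. Proof of Separation

Suppose that $E_{\rm f}(\pi)>\beta$ and that $(\pi,R,\beta)$ is not separated. Then a single law of $(X,X',G,Y)$ has two representations,

$$Y=GX+S+V=GX'+S'+V'.$$

The law $T$ of $(X,X',S,G,V)$ and the law $T'$ of $(X',X,S',G,V')$ each have one of their two costs at most $\beta$.

We first show that these cannot both be the forging cost. As in (1), put

$$Z=G(X+X')-Y=GX'-S-V=GX-S'-V'.$$

Let $Q_1$ be the law of $(X',-S,G,-V)$ and $Q_2$ the law of $(X,-S',G,-V')$. Both belong to $\mathcal Q(\pi)$ and have output $Z$. The chain rule and data processing give

$$c_{\rm f}(T)=d(Q_1)+I(X;X',S,G,V)\ge d(Q_1)+I(X;G,Z)=d(Q_1)+I(Q_2).$$

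Likewise $c_{\rm f}(T')\ge d(Q_2)+I(Q_1)$. Adding the two inequalities,

$$c_{\rm f}(T)+c_{\rm f}(T')\ge2E_{\rm f}(\pi)>2\beta .$$

We may therefore assume that $c_{\rm r}(T')\le\beta$. By data processing, this implies

$$I(X;X',G,Y)\le R+\beta. \tag{6}$$

The marginal $Q$ of $T$ then has $c(Q)\le\beta$ and $I(Q)\le R+\beta$. Hence $E_{\rm sp}(R+\beta,\pi)\le\beta$. If $F(R+\beta)>\beta$, some $\pi$ is thus separated, which proves Theorem 1(b).

For Theorem 1(c), we prove the following.

**Claim.** *There is $\beta_0\in(0,R_0)$ such that $(\pi,R,\beta)$ is separated whenever $\mathbb EG^2\le B$, $R\ge R_0$, $0<\beta<\beta_0$ and $\min\{E_{\rm sp}(R,\pi),E_{\rm f}(\pi)\}>\beta$.*

Given the claim, suppose $F(R)<\beta_0$. Then every $\beta<F(R)$ is achievable, and Theorem 1(a) supplies the matching bound.

Suppose the claim fails. Take counterexamples with $\beta_k\to0$, rates $R_k$, inputs $\pi_k$, fading laws $p_k$, and explanations $T_k,T_k'$ as above. Since $E_{\rm sp}(R_k,\pi_k)>0$, we have $R_k\le C(BP/\sigma^2)$.

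By Lemma 4(iii) we may assume that all these objects converge, with $R_k\to R_\infty\ge R_0$. From now on, random variables have the limiting laws, and $\pi$ is the limiting input law. Since $c\to0$ for both explanations, $(X,S,G,V)$ are independent, $(X',S',G,V')$ are independent, and $V,V'\sim\mathcal N(0,\sigma^2)$.

For $t\ge0$, let $Q_k^t$ be the product of $\pi_k$, the limiting law of $S$, $p_k$, and $\mathcal N(0,\sigma^2+t)$. Let $i(t)$ be the value of $I(X;G,Y)$ under $\lim_kQ_k^t$. Under $Q_k^t$ we have $I(Q_k^t)=h(Y|G)-h(S+V)$, and the last term does not depend on $k$. Writing $\mathrm{Lap}$ for the law with density $\frac12e^{-|y|}$,

$$h(Y|G)=\log2+\mathbb E|Y|-D\big((Q_k^t)_{GY}\,\|\,p_k\times\mathrm{Lap}\big).$$

Here $\mathbb E|Y|$ converges because $\mathbb EY^2$ is bounded. Lower semicontinuity of the divergence gives

$$\limsup_kI(Q_k^t)\le i(t). \tag{7}$$

Since $c(Q_k^0)=0<E_{\rm sp}(R_k,\pi_k)$, we have $R_k<I(Q_k^0)$. Combining this with (7) and the limit of (6),

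$$R_\infty\le i(0)=I(X;G,Y)\le I(X;X',G,Y)\le R_\infty .$$

Consequently,

$$i(0)=R_\infty>0,\qquad I(X;X'|G,Y)=0. \tag{8}$$

In particular, $X$ is not constant and $\mathbb P\{G\ne0\}>0$. Let $q$ be the positive smooth density of $W=S+V$. Along a subsequence, one of the following cases holds.

*Case (a): $c_{\rm r}(T_k)\le\beta_k$.* Of the four-variable marginals of $T_k$ and $T_k'$, let $\hat Q_k$ be the one with smaller $I$. Both explanations have $c_{\rm r}\le\beta_k$, so data processing gives

$$c(\hat Q_k)\le\beta_k,\qquad c(\hat Q_k)+I(\hat Q_k)\le R_k+\beta_k. \tag{9}$$

Let $J$ denote Fisher information, and fix $g\ne0$. The score of $gX+W$ is the conditional expectation of $(q'/q)(W)$ given $gX+W$ [14]. So $J(gX+W)\le J(W)$, with equality only if $(q'/q)(W)$ is a function of $gX+W$.

If equality held, $q'/q$ would have period $\ell=g(x_1-x_2)$ for two distinct values $x_1,x_2$ of $X$. Then $q(w+\ell)/q(w)$ would be constant, contrary to Lemma 6. The inequality is therefore strict.

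De Bruijn's identity [14] states that, as independent Gaussian noise is added, entropy grows at rate $J/2$ per unit of variance. It applies at $t=0$ because $W$ already contains Gaussian noise. For each $g$ the mutual information is nonincreasing in $t$, so Fatou's lemma gives

$$\liminf_{t\downarrow0}\frac{i(0)-i(t)}t>0 .$$

On the other hand, $c(Q_k^t)=\frac12[t/\sigma^2-\log(1+t/\sigma^2)]=O(t^2)$. By (7) and (8), there is a fixed $t>0$ such that, for large $k$,

$$c(Q_k^t)>\beta_k,\qquad c(Q_k^t)+I(Q_k^t)<R_k .$$

Mix $\hat Q_k$ and $Q_k^t$ with weights that make the average of their costs equal to $\beta_k$. By (9) and convexity, the mixture has $c\le\beta_k$ and $I\le R_k$. This contradicts $E_{\rm sp}(R_k,\pi_k)>\beta_k$.

*Case (b): $c_{\rm f}(T_k)\le\beta_k$.* In the limit, $X$, $(X',S)$, $G$ and $V$ are independent. Let $q_{x'}$ be the density of $W$ given $X'=x'$, let $\tilde q$ be the density of $S'+V'$, and let $f_g$ be the density of $Y$ given $G=g$. All are positive and continuous. The Markov property in (8) says that, for almost every $(g,x,x',y)$,

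$$\frac{q_{x'}(y-gx)}{q(y-gx)}=\frac{\tilde q(y-gx')}{f_g(y)} .$$

By Fubini's theorem and continuity, there are $g\ne0$ and distinct $x_1,x_2$ in the support of $\pi$ such that this holds for all $y$ and all $x,x'\in\{x_1,x_2\}$. Dividing the identity for $x'=x_1$ by that for $x'=x_2$,

$$\frac{q_{x_1}(y-gx)}{q_{x_2}(y-gx)}=\frac{\tilde q(y-gx_1)}{\tilde q(y-gx_2)},\qquad x\in\{x_1,x_2\}.$$

Comparing the two values of $x$ shows that the right side has period $g(x_1-x_2)$ in $y$. This contradicts Lemma 6 applied to $\tilde q$. The claim and Theorem 1 follow. ∎

## VI. Reliability Proof with Weak Fading

### A. Converse Proof

Put $\Delta=G-\mu$, $\lambda=|\Lambda-\mu^2P-vP/4|^+$ and $\tau=\sigma^2+\lambda$. Given $\pi\in\mathcal P$, take independent $X\sim\pi$, $G\sim p_G$, $N_1\sim\mathcal N(0,\lambda)$ and $N_2\sim\mathcal N(0,\sigma^2)$. Define $Q$ by

$$S=-\mu X-\frac{\lambda}{2\tau}\Delta X+N_1,\qquad V=-\frac{\sigma^2}{2\tau}\Delta X+N_2 .$$

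Then $\mathbb ES^2\le\Lambda$ and $Y=\frac12\Delta X+N_1+N_2$. Hence

$$I(Q)\le\mathbb E\,C\Big(\frac{\Delta^2P}{4\tau}\Big)\le\frac{vP}{8\tau}.$$

In the definition of $d(Q)$, replacing $Q_{XS}$ by the law of $(X,-\mu X+N_1)$ can only increase the divergence. What remains is a pair of Gaussian mean shifts, so

$$d(Q)\le\frac{\lambda+\sigma^2}{8\tau^2}\,\mathbb E[\Delta^2X^2]\le\frac{vP}{8\tau}.$$

Thus $E_{\rm f}(\pi)\le vP/(4\tau)$ for every $\pi$, and $F(R)\le vP/(4\tau)$ for every $R$. Theorem 1(c) with $B=\mu^2+1$ now gives Theorem 2(a). Since $\tau\to\sigma^2+\Lambda-\mu^2P$, we also obtain the upper bound in (3).

### B. Achievability Proof

Fix $\pi\in\mathcal P$ with mean zero and variance $p$, and put $\tau_p=\sigma^2+\Lambda-\mu^2p$. We show that

$$\liminf_{v\downarrow0}\frac{E_{\rm f}(\pi)}v\ge\frac p{4\tau_p}. \tag{10}$$

Along a sequence $v\to0$ attaining the lower limit, choose $Q_v$ with $d(Q_v)+I(Q_v)\le E_{\rm f}(\pi)+v^2=O(v)$. Use the coordinates $\xi=(G-\mu)/\sqrt v$ and $W=\mu X+S+V$, so that $Y=W+\sqrt v\,\xi X$.

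Lemma 4(ii), applied with $\xi$ in place of $G$, bounds $\mathbb E_{Q_v}[\xi^2+V^2]$. We may therefore assume that the law of $(X,S,\xi,V)$ converges. In the limit, $(\xi,V)$ is nominal and independent of $(X,S)$, because $d\to0$. Also $X$ is independent of $(\xi,W)$, because $I\to0$. So $X,\xi,W$ are independent. From $\mathbb E[XW]=0$ we get $\mathbb E[XS]=-\mu p$, and hence $\mathbb EW^2\le\tau_p$.

Let $\varphi$ be bounded and continuous, with $\varphi(\xi)$ having nominal mean zero and nominal second moment $\varphi_2$. Let $\psi(w)=L\tanh(w/L)$ and $a>0$.

We have $d(Q_v)\ge D(Q_v\|(Q_v)_{XSV}\times p_\xi)$, where $p_\xi$ is the nominal law of $\xi$. Apply the Donsker–Varadhan inequality to this divergence with $f=-a\sqrt v\,\varphi(\xi)X\psi(W)$. Apply it to $I(Q_v)=I(X;\xi,Y)$ with $f=a\sqrt v\,\varphi(\xi)X\psi(Y)$. Both test functions are uniformly $O(\sqrt v)$ and have mean zero under their reference laws. Expanding the exponentials, with expectations under $Q_v$,

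$$d(Q_v)\ge-a\sqrt v\,\mathbb E[\varphi(\xi)X\psi(W)]-\tfrac12a^2v\,\varphi_2\,\mathbb E[X^2\psi(W)^2]-O(v^{3/2}),$$

$$I(Q_v)\ge a\sqrt v\,\mathbb E[\varphi(\xi)X\psi(Y)]-\tfrac12a^2v\,p\,\mathbb E[\varphi(\xi)^2\psi(Y)^2]-O(v^{3/2}).$$

Moreover, $\psi(Y)-\psi(W)=\sqrt v\,\xi X\psi'(W)+O(v\xi^2)$. Add the two inequalities, divide by $v$, and pass to the limit, using the bound on $\mathbb E\xi^2$ for uniform integrability. This gives

$$\liminf\frac{E_{\rm f}(\pi)}v\ge ap\,\mathbb E[\xi\varphi(\xi)]\,\mathbb E\psi'(W)-a^2p\,\varphi_2\,\mathbb E\psi(W)^2 .$$

Let $\varphi(\xi)\to\xi$ in mean square and $L\to\infty$. The limit of the right side is at least $ap-a^2p\tau_p$. Taking $a=1/(2\tau_p)$ proves (10).

Now choose zero-mean $\pi_j\in\mathcal P$ converging to $\mathcal N(0,P)$. Their variances tend to $P$. Fix a large $j$. For small $v$, Lemma 4(iv) and Sec. VI-A give $E_{\rm sp}(R,\pi_j)\ge\kappa>E_{\rm f}(\pi_j)$, so

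$$E(R)=F(R)\ge E_{\rm f}(\pi_j).$$

Applying (10) and letting $j\to\infty$ completes the proof of Theorem 2. ∎

*Remark.* Suppose the codebook is drawn from $\nu$ and kept secret from the jammer. Its error probability is at most the first expression in (4). We may then define $\mathcal A$ in Sec. V-B using $c_{\rm r}$ alone, and (6) shows that $E_{\rm sp}(R+\beta,\pi)>\beta$ suffices for separation. By Lemma 4(iv), at each rate in Theorem 2(b), one fixed exponent $\beta>0$ is achievable for all small $v$. The decay in (3) is therefore due to the absence of a key.

## VII. Reliability Proof with a Constant Gain

Rescale the output so that $\sigma=1$. Put $b=\mu\sqrt P$ and $\delta=b-\sqrt\Lambda$. For $y\in\mathbb R$ and $u>0$, let

$$\phi(y,u)=\tfrac12(\delta-y)^2+\tfrac12(u-1-\log u)+C(y^2/u).$$

This function attains its minimum. With $w=u+y^2$, its stationarity equations are

$$y=\frac{\delta w}{1+w},\qquad u=\frac{2w}{1+w}.$$

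They force $w^2-\delta^2w=1$, which has one positive root. Substitution gives

$$\min\phi=\frac{w-1}{2w}+\frac12\log\frac{(1+w)^2}{4w}=R_{\rm cut}(\delta^2). \tag{11}$$

### A. Converse Proof

Given $X\sim\pi\in\mathcal P$, put $U=X/\sqrt P$. Take $S=-\sqrt\Lambda\,U$ and $V=-(\delta-y)U+N_1$, where $N_1\sim\mathcal N(0,u)$ is independent of $X$. Then $Y=yU+N_1$ and $d(Q)+I(Q)\le\phi(y,u)$.

By (11), $F(R)\le R_{\rm cut}(\delta^2)$ for every $R$. This bound tends to zero with $\delta$. So Theorem 1(c) gives $E(R)=F(R)$ for all $R\ge R_0$ once $\delta$ is small.

### B. Achievability Proof

We first show that $E_{\rm f}(\mathcal N(0,P))\ge R_{\rm cut}(\delta^2)$ when $\delta b<1$.

Take $Q\in\mathcal Q(\mathcal N(0,P))$ with $d(Q)<\infty$, and put $U=X/\sqrt P$. Decompose $Y$ orthogonally in $L^2$ as

$$Y=yU+Y_1+Y_2,$$

where $Y_1$ lies in the span of $(U,S)$ and is orthogonal to $U$, and $Y_2$ is orthogonal to that span. Put $t=\mathbb EY_1^2$, $u=\mathbb EY_2^2$ and $r=\sqrt{(b-y)^2+t}$.

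The projection of $V$ on the span is $(y-b)U+Y_1-S$, whose norm is at least $|r-\sqrt\Lambda|^+$. The remainder of $V$ is $Y_2$. The Gaussian maximum-entropy bound gives $h(V|X,S)\le\frac12\log(2\pi eu)$. Applied to the linear estimate of $U$ from $Y$, it gives $I(X;Y)\ge C(y^2/(t+u))$. Therefore

$$d(Q)+I(Q)\ge\Phi(y,t,u):=\tfrac12\big(|r-\sqrt\Lambda|^+\big)^2+\tfrac12(u-1-\log u)+C\Big(\frac{y^2}{t+u}\Big).$$

The function $\Phi$ attains its minimum over $y\in\mathbb R$, $t\ge0$, $u>0$. This minimum is at most $\Phi(\delta,0,1)=C(\delta^2)$.

Suppose a minimizer has $t>0$. With $m=t+u$ and $k=|1-\sqrt\Lambda/r|^+$, stationarity gives

$$k(b-y)=\frac y{m+y^2},\qquad k=\frac{y^2}{m(m+y^2)}=1-\frac1u .$$

If $y=0$, then $k=0$, which is impossible because $r>b>\sqrt\Lambda$. So $y\ne0$, and the equations give $m=y(b-y)\le b|y|$ and $m>u>1$. It follows that

$$\frac{y^2}m\ge\frac m{b^2}>\frac1{b^2}>\delta^2 .$$

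Then $\Phi>C(\delta^2)$, a contradiction.

Hence $t=0$ at every minimizer. Since $\Phi(y,0,u)\ge\phi(\min\{y,\delta\},u)$, equation (11) gives the asserted bound.

Finally, let $\pi_j\in\mathcal P$ converge to $\mathcal N(0,P)$. By Lemma 4(iii),

$$\liminf_jE_{\rm f}(\pi_j)\ge R_{\rm cut}(\delta^2).$$

Apply Lemma 4(iv) at rate $R_1$ and gain $\sqrt{\Lambda/P}$. For small $\delta$, large $j$ and all $R\le R_1$, it gives $E_{\rm sp}(R,\pi_j)\ge\kappa>R_{\rm cut}(\delta^2)$. Thus $F(R)\ge R_{\rm cut}(\delta^2)$, which proves Theorem 3. ∎

## VIII. Conclusion

Weak fading replaces a secret key at the level of capacity, but not at the level of reliability. Detecting a forged codeword amounts to decoding over a channel with a correlated jammer, and the cutoff rate of that channel limits the exponent. We showed that this limit and the sphere-packing bound together give the exact reliability function, provided the resulting exponent is small and the rate is bounded away from zero.

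Two regimes are not settled here: rates tending to zero on a fixed channel, and large exponents. Fading with memory and gains known to the transmitter are further directions.

## Appendix: Proofs of the Auxiliary Lemmas

*Proof of Lemma 4.*

(i) For fixed $\pi$, each of $c,d,I$ is a divergence between two laws that depend affinely on $Q$, and is therefore convex. For $Q^0$, take $G\sim p_G$ independent of $X$, and let $V$ be $-GX$ plus independent $\mathcal N(0,\sigma^2)$ noise.

(ii) Apply the Donsker–Varadhan inequality to truncations of $a(G^2+V^2)$, with $a>0$ small enough that the nominal exponential moment is finite.

(iii) The nominal laws $\omega_k$ are tight. For any set $\mathcal B$ of pairs $(g,v)$, data processing gives

$$Q_k\{(G,V)\in\mathcal B\}\le\frac{d(Q_k)+\log2}{\log(1/\omega_k(\mathcal B))}.$$

Together with the power constraints, this shows that the $Q_k$ are tight. Second moments and divergences are lower semicontinuous, which gives the remaining assertions.

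(iv) Otherwise there are laws with $c\to0$ and $I\le R$, along inputs tending to $\mathcal N(0,P)$ and fading laws tending to the constant $\mu$. By (iii), there are then independent $X\sim\mathcal N(0,P)$, $V\sim\mathcal N(0,\sigma^2)$ and $S$ with

$$\mathbb ES^2\le\Lambda,\qquad I(X;\mu X+S+V)\le R .$$

Linear estimation of $X$ and the maximum-entropy bound show that this mutual information is at least $C(\mu^2P/(\Lambda+\sigma^2))$, a contradiction. ∎

*Proof of Lemma 5.* Choose a bounded continuous $f$ with $\int f\,dT-\log\int e^f\,d(\nu\times T_W)>r$. The function

$$\tilde f(u,w)=f(u,w)-\log\int e^{f(u',w)}\,\nu(du')$$

is bounded and continuous, and $\int\tilde f\,dT>r$ by Jensen's inequality. Take as the neighborhood all laws under which $\tilde f$ has mean greater than $r$. Since $\mathbb E\exp\sum_i\tilde f(U_i,w_i)=1$, Markov's inequality gives the bound. ∎

*Proof of Lemma 6.* Otherwise, for each $w$, the positive sequence $(q(w+k\ell))_{k\in\mathbb Z}$ is geometric and so has infinite sum. But the integral of this sum over $w\in[0,|\ell|]$ equals one. ∎

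*Proof of Lemma 7.* Draw $\mathbf X(1),\dots,\mathbf X(N)$ independently from $\nu$. Fix $\mathbf s$ and put $t=n^3$. We use the inequality $\mathbb Ee^Z\le\exp(2\mathbb EZ)$, valid for $0\le Z\le1$. Define

$$b(\mathbf x')=\mathbb P\{(\mathbf X,\mathbf x',\mathbf G,\mathbf Y)\notin\mathcal U,\ Na(\mathbf X,\mathbf G,\mathbf Y)\le1\}.$$

By (4), $b\le\epsilon_n$ and $\sum_m\mathbb Eb(\mathbf X(m))\le\epsilon_n$. Chernoff's bound applied to the variables $b(\mathbf X(m))/\epsilon_n$ gives

$$\sum_mb(\mathbf X(m))\le(t+2)\epsilon_n,$$

except with probability $e^{-t}$.

Given the codebook, let $Z_m$ be the probability that, when $m$ is sent, $(\mathbf X(m),\mathbf X(m'),\mathbf G,\mathbf Y)\notin\mathcal U$ for some $m'<m$. Let $\bar Z_m$ be its conditional mean given the first $m-1$ codewords. Splitting according to whether $Na>1$,

$$\bar Z_m\le\epsilon_n+\sum_{m'<m}b(\mathbf X(m')).$$

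The process $\exp\sum_{j\le m}(Z_j-2\bar Z_j)$ is a supermartingale. Hence $\sum_mZ_m\le t+2\sum_m\bar Z_m$, except with probability $e^{-t}$. The same argument in reverse order handles competitors $m'>m$. Outside an event of probability $3e^{-t}$, the average error probability at $\mathbf s$ is therefore at most

$$\frac{2t}N+4(t+3)\epsilon_n .$$

The ball $\{\|\mathbf s\|^2\le n\Lambda\}$ contains a $\sigma\epsilon_n$-net of size $\exp(O(n^2))$. By the union bound, one codebook satisfies the displayed estimate on the whole net. Moving $\mathbf s$ by at most $\sigma\epsilon_n$ changes the output law by at most $\epsilon_n$ in total variation, which extends the estimate to the ball. ∎

## References

[1] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[2] F. Hosseinigoki and O. Kosut, "Capacity of Gaussian arbitrarily-varying fading channels," arXiv:2106.07189, 2021.

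[3] U. Pereg and Y. Steinberg, "The arbitrarily varying channel with colored Gaussian noise," arXiv:1901.00929, 2019.

[4] T. Ericson, "Exponential error bounds for random codes in the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[5] T. G. Thomas and B. Hughes, "Exponential error bounds for random codes on Gaussian arbitrarily varying channels," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[6] B. L. Hughes and T. G. Thomas, "On error exponents for arbitrarily varying channels," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[7] A. D. Sarwate and M. Gastpar, "Relaxing the Gaussian AVC," arXiv:1209.2755, 2012.

[8] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[9] M. Médard, "Capacity of correlated jamming channels," in *Proc. 35th Allerton Conf.*, 1997.

[10] A. Kashyap, T. Başar, and R. Srikant, "Correlated jamming on MIMO Gaussian fading channels," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

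[11] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[12] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[13] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[14] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, 1965.
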